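\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\JS}{\mathrm{JS}_{m,u}}
\newcommand{\SD}{\mathrm{D}_{m,u}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\tr}{\mathrm{train}}
\newcommand{\te}{\mathrm{test}}

\title{Sharp Mutual Information Bounds for Transductive Learning\\ with Arbitrary Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the mutual information between a hypothesis and a random train-test split implies about generalization. First, for every loss and all training and test sizes $m$ and $u$, we prove that this information is at least an explicit divergence between the distribution of the training loss and that of the test loss. Next, we deduce that both inequalities in the main theorem of Tang and Liu hold for sub-Gaussian losses, with strictly smaller constants that we show to be optimal. The same divergence gives fast rates, and a bound that needs only a variance. We then prove a converse: for every pair of loss distributions, our bound identifies the least possible information up to a factor $1+O(\log k/k)$, where $k=\min(m,u)$. Lastly, we apply the results to semi-supervised learning and node classification. The proofs rest on a new entropy inequality for sampling without replacement.
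\end{abstract}

\section{Introduction}

A transductive learner receives the features of $n=m+u$ data points and the labels of $m$ of them, and it is evaluated on the other $u$ \citep{Vapnik}. In the random splitting setting the data are fixed and the labeled points are chosen uniformly without replacement. No assumption is made on how the data arose. This makes the setting suitable for tasks such as node classification, where the data points are vertices of one graph.

\citet{TL} brought information-theoretic generalization theory to this setting. Their main theorem bounds the mean and the second moment of the generalization gap by the mutual information $I(W;Z)$ between the hypothesis $W$ and the split $Z$. It leaves several questions open. The loss must be bounded, whereas sub-Gaussian tails suffice in inductive learning \citep{XR}. The constant comes from a martingale estimate and need not be optimal. The bound does not improve when the errors are small. Finally, there is no converse, and the authors name lower bounds as a direction for further work.

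In this paper we answer these questions with one inequality, which compares the whole distributions of the training and test losses. Our contributions are as follows.
\begin{itemize}
\item We bound a divergence between the two loss distributions by $I(W;Z)$, with no assumption on the loss, no restriction on $m$ and $u$, and no additive remainder (Theorem~\ref{main}).
\item We derive both inequalities of Tang and Liu under a weaker assumption and with optimal constants, as well as fast-rate and variance bounds (Corollaries~\ref{subg} and~\ref{fast}).
\item We show that the inequality is asymptotically exact, uniformly over all pairs of loss distributions (Theorem~\ref{converse}).
\end{itemize}

Section~\ref{related} reviews earlier work and Section~\ref{prelim} fixes the setting. The results are stated and discussed in Section~\ref{results} and applied in Section~\ref{appl}. Section~\ref{concl} concludes, and the appendix contains the proofs.

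\section{Related Work}\label{related}

\subsection{Information-theoretic Generalization Theory}
Mutual information bounds were introduced by \citet{RZ} and \citet{XR}, and their conditional version by \citet{SZ}. Leave-one-out variants \citep{Haghifam,Rammal} correspond to the case $u=1$. \citet{Lu} recently treated supersamples with any number of held-out points, and their Theorem~7 is the closest later counterpart of the theorem of Tang and Liu. \citet{Sefidgaran} and \citet{Dong} compare training and test risks through the binary Jensen--Shannon divergence. Averaging distributions over the sample index, as we do, appears in \citet{Aminian}.

\subsection{Generalization Theory of Transductive Learning}
PAC-Bayesian bounds for random splitting begin with \citet{Derbeko}. For the zero-one loss, \citet{Begin} introduced the weighted Jensen--Shannon divergence that is our point of departure. Their explicit bound has an additive logarithmic remainder and requires $m,u\ge20$. Bounds based on the complexity of the hypothesis class \citep{EP,Yang} are complementary to the algorithm-dependent bounds studied here.

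\subsection{Inequalities for Sampling without Replacement}
The classical results are those of \citet{Hoeffding} and \citet{Serfling}, refined by \citet{BM}. Their finite-population factors exceed the one in the variance, a discrepancy raised by Serfling and discussed by \citet{GW}. \citet{Barber} and \citet{LK} bound weighted sums of exchangeable variables. \citet{BC} prove sharp entropy subadditivity for permutations, and \citet{Ivanisvili} and \citet{Kovac} prove related sharp inequalities on the cube. Our proof reduces to two-valued extremizers, a strategy also used by Ivanisvili and by Lee and Kim. It also uses a standard relation between first- and second-order inclusion probabilities in maximum entropy sampling \citep{CDL}.

\section{Preliminaries}\label{prelim}

\subsection{Notations}
Logarithms are natural. We write $\KL$ for relative entropy, $\kl(q\|p)$ for its Bernoulli version, and $\phi(x)=(1+x)\log(1+x)-x$ for $x\ge-1$. A variable $L$ is $\sigma$-sub-Gaussian if $\log\E e^{\lambda(L-\E L)}\le\lambda^2\sigma^2/2$ for all $\lambda\in\mathbb R$. For integers $m,u\ge1$, put
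\[
n=m+u,\quad k=\min(m,u),\quad M=\max(m,u),\quad \beta=\frac mn,\quad v=\beta(1-\beta),
\]
and define the effective sample size
\[
\neff=(n-1)v=\frac{n-1}{n}\cdot\frac{mu}{m+u}.
\]

\subsection{Random Splitting Setting for Transductive Learning}
Fix data points $s_1,\dots,s_n$ and a measurable loss $\ell(w,s)\ge0$. Let $Z$ be a uniform permutation of $[n]=\{1,\dots,n\}$. The training indices are $Z_1,\dots,Z_m$, and $T_i$ is the indicator that $i$ is one of them. A learning algorithm is a Markov kernel $P_{W|Z}$. We call the data, the loss and the kernel together a \emph{problem}. The errors and the generalization gap are
\[
R_\tr=\frac1m\sum_{i}T_i\,\ell(W,s_i),\qquad R_\te=\frac1u\sum_i(1-T_i)\,\ell(W,s_i),\qquad \mathcal E(W,Z)=R_\te-R_\tr .
\]

Let $J$ be uniform on $[n]$ and independent of $(W,Z)$. Denote by $\mu_\tr$ and $\mu_\te$ the laws of $\ell(W,s_J)$ given $T_J=1$ and given $T_J=0$. They describe the loss at a random training point and at a random test point, and their means are $\E R_\tr$ and $\E R_\te$. With $\mu=\beta\mu_\tr+(1-\beta)\mu_\te$, their weighted Jensen--Shannon divergence is
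\[
\JS(\mu_\tr,\mu_\te)=m\,\KL(\mu_\tr\|\mu)+u\,\KL(\mu_\te\|\mu).
\]

\section{Main Results}\label{results}

\subsection{A Mutual Information Bound for Arbitrary Losses}

We first restate the result to be improved.

\begin{theorem}[\citealp{TL}, Theorem~1]\label{old}
Suppose that the loss takes values in $[0,B]$, and let $C_{m,u}=\frac{n}{n-1/2}\cdot\frac{M}{M-1/2}$. Then
\[
|\E\,\mathcal E(W,Z)|\le\sqrt{\frac{B^2C_{m,u}\,n\,I(W;Z)}{2mu}},\qquad
\E\,\mathcal E(W,Z)^2\le\frac{B^2C_{m,u}\,n\,(I(W;Z)+\log3)}{mu}.
\]
\end{theorem}

If the indicators $T_i$ were independent, the chain rule would give $\JS\le I(W;Z)$. Under sampling without replacement this is false, and multiplying by a constant does not repair it well enough. For $m=u$, a learner that errs exactly on the test points has $\JS=2m\log2$ and information $\log\binom{2m}m$. Any valid constant is thus $1+\Omega(\log m/m)$, while $C_{m,m}=1+O(1/m)$. We therefore change the shape of the divergence, by shrinking each loss distribution slightly towards $\mu$.

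\begin{definition}[Splitting Divergence]\label{def}
Let $\epsilon=\frac5{4(M+1)}$ if $k\ge3$ and $M\ge4$, and let $\epsilon=\frac{k-1}{n-2}$ otherwise. Put
\[
a=\frac{u-1}{n-2}-\epsilon,\qquad b=\frac{m-1}{n-2}-\epsilon,\qquad d_0=\frac{mu}{n(n-1)},\qquad d(y)=\frac{(d_0+ay)(d_0-by)}{d_0},
\]
with $a=1$ and $b=0$ when $n=2$. Let $\varphi$ be the continuous convex function on $[-\beta,1-\beta]$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''=1/d$. The splitting divergence is
\[
\SD(\mu_\tr,\mu_\te)=n\int\varphi\Big(\beta\frac{\mathrm d\mu_\tr}{\mathrm d\mu}-\beta\Big)\,\mathrm d\mu .
\]
\end{definition}

We have $0\le a\le\frac u{n-1}$ and $0\le b\le\frac m{n-1}$, and the upper bounds are strict if $k\ge2$. Hence $d>0$ inside $[-\beta,1-\beta]$, and also at the endpoints if $k\ge2$. In the main case $k\ge3$, $M\ge4$, both $a$ and $b$ are positive, and integration gives
\begin{equation}\label{closed}
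\SD=\frac1{a+b}\Big[\frac m{\tau_1}\KL\big(\tau_1\mu_\tr+(1-\tau_1)\mu\,\big\|\,\mu\big)+\frac u{\tau_0}\KL\big(\tau_0\mu_\te+(1-\tau_0)\mu\,\big\|\,\mu\big)\Big],
\end{equation}
where $\tau_1=a(n-1)/u$ and $\tau_0=b(n-1)/m$. Setting $a+b=\tau_1=\tau_0=1$ would give $\JS$, and each of these three numbers is $1-O(1/k)$.

\begin{theorem}\label{main}
For all $m,u\ge1$ and every problem,
\begin{equation}\label{eqmain}
\SD(\mu_\tr,\mu_\te)\le I(W;Z).
\end{equation}
The same holds when $\ell(w,s_i)$ is replaced by any measurable real function of $(w,i)$.
\end{theorem}

Theorem~\ref{main} follows from the next inequality, which is the technical core of the paper.

\begin{proposition}\label{slice}
Let $P$ be uniform on $\Omega=\{x\in\{0,1\}^n:\sum_ix_i=m\}$. For every law $Q$ of a random vector $X\in\Omega$,
\begin{equation}\label{eqslice}
\sum_{i=1}^n\varphi\big(Q(X_i=1)-\beta\big)\le\KL(Q\|P).
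\end{equation}
\end{proposition}

The proof uses no martingale. We take a law that minimizes the right side minus the left side. The first-order conditions determine the covariance of any two coordinates with different marginals. Apart from three small cases treated directly, these covariances violate the second-order conditions unless all marginals are equal.

\subsection{Bounds on the Transductive Generalization Gap}

For $\iota\ge0$, let $\Gamma(\iota)$ be the solution $x\ge1$ of $x-1-\log x=2\iota$. Since $\log(1+t+t^2/2)\le t$ for $t\ge0$, we have $\Gamma(\iota)\le1+2\sqrt\iota+2\iota$.

\begin{corollary}\label{subg}
Suppose that $\ell(w,s_J)$ is $\sigma$-sub-Gaussian for every $w$. Then, for all $m,u\ge1$,
\begin{align}
|\E\,\mathcal E(W,Z)|&\le\sqrt{\frac{2\sigma^2I(W;Z)}{\neff}},\label{mean}\\
\E\,\mathcal E(W,Z)^2&\le\frac{\sigma^2}{\neff}\,\Gamma\big(I(W;Z)\big).\label{second}
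\end{align}
\end{corollary}

A loss in $[0,B]$ satisfies the assumption with $\sigma=B/2$. Eq.~\eqref{mean} is then the first bound of Theorem~\ref{old} with $\frac n{n-1}$ in place of $C_{m,u}$. This is a strict improvement for all $m$ and $u$, because
\[
C_{m,u}\ge\frac n{n-1/2}\cdot\frac{n-1}{n-3/2}>\frac n{n-1}.
\]
Since $\Gamma(\iota)\le\frac83(\iota+1)$, Eq.~\eqref{second} is at most two thirds of the second bound of Theorem~\ref{old}.

We next compare with other known constants in the place of $C_{m,u}$. For bounded losses, \citet{Serfling} and \citet{BM} give $1+\frac1M$. Theorem~7 of \citet{Lu}, with a single block and $k\ge2$, gives $\frac n{n-1}\cdot\frac M{M-1}$. For sub-Gaussian losses, comparison with sampling with replacement \citep{Hoeffding} gives $\frac nM$, which equals $2$ for a balanced split. All of these exceed $\frac n{n-1}$ when $k\ge2$.

Corollary~\ref{subg} uses only a small part of Theorem~\ref{main}. The following consequences can be smaller than Theorem~\ref{old} by an arbitrarily large factor.

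\begin{corollary}\label{fast}
Put $\iota_0=I(W;Z)/\neff$.
\begin{enumerate}
\item[(i)] Suppose that the loss takes values in $[0,1]$, and let $v^*$ be the maximum of $p(1-p)$ over $p$ between $\E R_\tr$ and $\E R_\te$. Then $|\E\,\mathcal E(W,Z)|\le\sqrt{2v^*\iota_0}$. In particular,
\[
\E R_\te\le\E R_\tr+\sqrt{2\iota_0\,\E R_\tr}+2\iota_0 .
\]
\item[(ii)] Suppose that $k\ge3$ and $V=\E_W[\Var_J\,\ell(W,s_J)]<\infty$. Let $\Theta=\frac{a^2-b^2}{2ab\log(a/b)}$ if $m\ne u$, and $\Theta=1$ if $m=u$. Then $|\E\,\mathcal E(W,Z)|\le\sqrt{2\Theta V\iota_0}$.
\end{enumerate}
\end{corollary}

Part (i) turns the rate $\sqrt{I(W;Z)/k}$ into $I(W;Z)/k$ when the training error is small. Part (ii) says that for a balanced split, Eq.~\eqref{mean} holds with the average variance in place of $\sigma^2$. A variance bound also follows from \citet{Barber} or \citet{LK}, with a factor asymptotic to $n^2/(4mu)$. At a fixed ratio $u/m\ne1$, our factor tends to $\frac{u^2-m^2}{2mu\log(u/m)}$, which is smaller.

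\subsection{Lower Bounds}

Our first converse shows that Theorem~\ref{main} cannot be substantially improved for any loss. Given two laws on $\mathbb R_{\ge0}$, let $I^*_{m,u}(\mu_\tr,\mu_\te)$ be the infimum of $I(W;Z)$ over all problems that have them as training and test loss distributions.

\begin{theorem}\label{converse}
For $k\ge2$ and every pair of laws $(\mu_\tr,\mu_\te)$ on $\mathbb R_{\ge0}$,
\begin{equation}\label{sandwich}
\Big(1-\frac{4\log k}k\Big)\JS\le\SD\le I^*_{m,u}\le\JS .
\end{equation}
\end{theorem}

The example before Definition~\ref{def} shows that the order $\log k/k$ in Eq.~\eqref{sandwich} is unavoidable when $m=u$. For comparison, the subadditivity inequality of \citet{BC} yields $\JS\le\frac{n\log n}{\log n!}I(W;Z)$, with a relative error of order $1/\log n$. For $k=1$ and for $m=u$, the best scalar multiple can be derived from \citet{Ivanisvili} and \citet{Kovac}, respectively. As we saw, however, a scalar multiple does not even recover the constant of Theorem~\ref{old}. The method of \citet{Begin} yields $\JS\le I(W;Z)+\log(3\log(m)\sqrt{mu/n})$ for the zero-one loss. That remainder can be smaller than ours when the information is of order $k$, but it does not vanish with the information.

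The second converse concerns the constants of Corollary~\ref{subg}.

\begin{proposition}\label{optimal}
For every $m,u\ge1$, neither Eq.~\eqref{mean} nor Eq.~\eqref{second} remains true if $\neff$ is replaced by a larger number. For even $n$, this is so already for losses in $[0,B]$ with $\sigma=B/2$. Moreover, for every $\iota\ge0$ there are problems satisfying the assumption of Corollary~\ref{subg} with $I(W;Z)\to\iota$ and $\neff\,\E\,\mathcal E^2/\sigma^2\to\Gamma(\iota)$ as $k\to\infty$.
\end{proposition}

\section{Applications}\label{appl}

\subsection{Semi-supervised Learning}
Let $S=(S_1,\dots,S_n)$ be exchangeable, and let the learner see all features and the first $m$ labels. Reordering $S$ by an independent uniform permutation $Z$ does not change its law. Given $S$, the reordered problem is a random splitting problem. The proof of Theorem~\ref{main}, with $(W,S)$ in place of $W$, gives
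\[
\SD(\mu_\tr,\mu_\te)\le I(W;Z\,|\,S),
\]
where the loss distributions now include the randomness of $S$. Corollary~\ref{fast} holds with this conditional information, with $V$ averaged over $S$ as well. Unlike the supersample bounds of Tang and Liu, these statements do not require $u$ to be a multiple of $m$.

\subsection{Transductive Graph Learning}
Node classifiers are usually trained with the cross-entropy loss, which is unbounded, so Theorem~\ref{old} does not apply. Corollary~\ref{fast}(ii) applies whenever the variance of the loss across the nodes has finite expectation.

For the zero-one loss, consider a graph of the size of Cora with $m=u=1354$. Suppose that the expected training error is $0.01$ and that $I(W;Z)\le10$. Theorem~\ref{old} bounds the expected test error by $0.096$. Eq.~\eqref{sandwich} bounds it by $0.036$, since at that value $\JS>10.7$ and $1-4\log k/k>0.978$. At a test error of $0.034$ we have $\JS<9.6$, so this value is attained by some problem under the same constraints.

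\section{Conclusion}\label{concl}
We have bounded an explicit divergence between the training and test loss distributions by the mutual information between the hypothesis and the split. The bound gives the optimal constants in the theorem of Tang and Liu, removes its boundedness assumption, and is asymptotically exact for every loss. We do not claim that the shrinkage parameter $\epsilon$ or the constant $4$ in Eq.~\eqref{sandwich} is the smallest possible. Extending the inequality to non-uniform splitting schemes is a natural next step.

\appendix

\section{Lemmas}

The first three lemmas are known.

\begin{lemma}[Donsker--Varadhan; see \citealp{BLM}, Chapter~4]\label{dv}
For bounded measurable $f$, we have $\log\E_Pe^f=\sup_Q\{\E_Qf-\KL(Q\|P)\}$. Consequently, a bounded variable $L$ is $\sigma$-sub-Gaussian under $P$ if and only if $(\E_QL-\E_PL)^2\le2\sigma^2\KL(Q\|P)$ for all $Q\ll P$.
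\end{lemma}

\begin{lemma}[\citealp{VM}]\label{roots}
The generating polynomial $\sum_j\binom Kj\binom{n-K}{m-j}t^j$ of the hypergeometric distribution has only real zeros.
\end{lemma}

\begin{lemma}[\citealp{Hoeffding}, Theorem~1]\label{ks}
For $0<p<1$ and $0\le q\le1$, we have $\kl(q\|p)\ge\frac{\log((1-p)/p)}{1-2p}(q-p)^2$, where the coefficient is $2$ at $p=1/2$.
\end{lemma}

The last lemma converts a bound on $\varphi$ into a bound on a difference of means.

\begin{lemma}\label{convert}
Let $(Y,L)$ have law $\Pi$, with $Y\in[-\beta,1-\beta]$ and $\E Y=0$. Put $r_1=\E[(1+\frac Y\beta)L]$ and $r_0=\E[(1-\frac Y{1-\beta})L]$. Then
\[
\neff\,(r_0-r_1)^2\le2\sigma^2\,n\,\E\varphi(Y)
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $L$ is bounded and $\sigma$-sub-Gaussian;
\item[(ii)] $L\in[0,1]$, and $\sigma^2$ is the maximum of $p(1-p)$ over $p$ between $r_0$ and $r_1$;
\item[(iii)] $k\ge3$ and $\sigma^2=\Theta\,\Var L<\infty$.
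\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\E[YL]=v(r_1-r_0)$ and $nv^2/d_0=\neff$. Put $\gamma=a-b$. Since $d(y)\le d_0+\gamma y$, integrating twice gives
\begin{equation}\label{lin}
\varphi(y)\ge d_0\gamma^{-2}\phi(\gamma y/d_0),
\end{equation}
where the right side means $y^2/(2d_0)$ if $\gamma=0$.

For $t\in[-\frac m{n-1},\frac u{n-1}]$, let $\Pi_t$ have density $1+tY/d_0$ with respect to $\Pi$. Then $\KL(\Pi_t\|\Pi)=\E\phi(tY/d_0)$. The mean of $L$ under $\Pi_t$ is $\E L+tv(r_1-r_0)/d_0$, which lies between $r_0$ and $r_1$. In cases (i) and (ii),
\[
t^2v^2(r_1-r_0)^2/d_0^2\le2\sigma^2\,\E\phi(tY/d_0).
\]
In case (i) this is Lemma~\ref{dv}. In case (ii), data processing bounds the relative entropy below by the $\kl$ of the two means, and we apply Taylor's formula with $\partial_q^2\kl(q\|p)=\frac1{q(1-q)}$. Divide by $t^2$ and take $t=\gamma$, or let $t\to0$ if $\gamma=0$. The claim then follows from Eq.~\eqref{lin}.

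In case (iii), we claim that $\varphi(y)\ge y^2/(2\Theta d_0)$. For $m=u$ this is Eq.~\eqref{lin}. Otherwise $a,b>0$, and comparing second derivatives shows that
\[
\varphi(y)=\frac{d_0}{ab}\,\kl\big(p(1+ay/d_0)\,\|\,p\big),\qquad p=\frac b{a+b}.
\]
So the claim follows from Lemma~\ref{ks}. It remains to use $(\E[YL])^2\le\E Y^2\cdot\Var L$.
\end{proof}

\section{Proof of Proposition~\ref{slice}}

\begin{proof}
Replacing each $X_i$ by $1-X_i$ exchanges $m$ with $u$ and $a$ with $b$, so we may assume $m\le u$. If $m=1$, then $a=1$, $b=0$ and $\varphi(y)=\phi(ny)/n$, and Eq.~\eqref{eqslice} is an identity. Assume from now on that $2\le m\le u$, and put
\[
\alpha=a+b=1-2\epsilon\in[0,1),\qquad \gamma=a-b=\frac{u-m}{n-2},\qquad\omega=\frac{ab}{d_0}\ge0 .
\]
We will use the identities
\begin{equation}\label{ids}
d(y)=d_0+\gamma y-\omega y^2,\qquad d_0-v=\frac{d_0}n,\qquad 1-2\beta=\frac{n-2}n\gamma .
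\end{equation}

Write $y_i=Q(X_i=1)-\beta$, so that $\sum_iy_i=0$. By compactness, we may choose $Q$ to minimize
\[
F(Q)=\KL(Q\|P)-\sum_i\varphi(y_i).
\]
We must show that $F(Q)\ge0$. This is clear if all $y_i$ vanish, so suppose that they take at least two values.

\medskip\noindent\emph{Step 1: optimality conditions.}
The function $\varphi$ is smooth on the closed interval $[-\beta,1-\beta]$. If $Q$ vanished somewhere on $\Omega$, then $F((1-t)Q+tP)-F(Q)$ would equal $Ct\log t+O(t)$ with $C>0$, which is negative for small $t$. Hence $Q$ has full support, and the first-order condition gives
\begin{equation}\label{gibbs}
Q(x)\propto\exp\Big(\sum_i\theta_ix_i\Big),\qquad\theta_i=\varphi'(y_i).
\end{equation}

For $f\in\mathbb R^n$, let $G=\sum_if_i(X_i-\E_QX_i)$ and $d_i=d(y_i)$. The second derivative of $F((1+tG)Q)$ at $t=0$ is nonnegative, which means that $\Var\,G\ge\sum_i\Cov(G,X_i)^2/d_i$. By Cauchy--Schwarz,
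\[
(\Var\,G)^2=\Big(\sum_if_i\Cov(G,X_i)\Big)^2\le\Big(\sum_id_if_i^2\Big)\Var\,G .
\]
Put $c_{ij}=-\Cov(X_i,X_j)$. The rows of this matrix sum to zero, because $\sum_iX_i$ is constant. Therefore
\begin{equation}\label{stable}
\frac12\sum_{i,j}c_{ij}(f_i-f_j)^2=\Var\,G\le\sum_id_if_i^2\qquad\text{for all }f\in\mathbb R^n.
\end{equation}

\medskip\noindent\emph{Step 2: the covariances.}
Let $y_i>y_j$ and $z=(\theta_i-\theta_j)/2>0$. The probabilities $Q(X_i=1,X_j=0)$ and $Q(X_i=0,X_j=1)$ have difference $y_i-y_j$, and by Eq.~\eqref{gibbs} their ratio is $e^{2z}$. Computing their sum in two ways gives
\begin{equation}\label{pair}
(y_i-y_j)\coth z=2v+(1-2\beta)(y_i+y_j)-2y_iy_j+2c_{ij}.
\end{equation}
If $\alpha>0$, then $\varphi'(y)=\frac1\alpha\log\frac{d_0+ay}{d_0-by}$, so that
\[
e^{2\alpha z}=\frac{(d_0+ay_i)(d_0-by_j)}{(d_0-by_i)(d_0+ay_j)}.
\]
Forming the sum and the difference of numerator and denominator, we get
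\begin{equation}\label{model}
(y_i-y_j)\,\alpha\coth(\alpha z)=2d_0+\gamma(y_i+y_j)-2\omega y_iy_j .
\end{equation}
If $\alpha=0$, then $\varphi'(y)=y/d_0$, and Eq.~\eqref{model} holds with $\alpha\coth(\alpha z)$ read as $1/z$. Subtracting Eq.~\eqref{model} from Eq.~\eqref{pair} and using Eq.~\eqref{ids}, we find $c_{ij}=B_{ij}+r_{ij}$, where
\begin{equation}\label{cov}
B_{ij}=\frac{d_0+\gamma(y_i+y_j)}n+(1-\omega)y_iy_j,\qquad
r_{ij}=\frac{y_i-y_j}2\big(\coth z-\alpha\coth(\alpha z)\big).
\end{equation}
Both expressions are symmetric in $i$ and $j$. We have $r_{ij}>0$, because $t\coth t$ is strictly increasing on $[0,\infty)$. We define $B_{ij}$ by the same formula when $y_i=y_j$.

\medskip\noindent\emph{Step 3: three or more values are impossible.}
Suppose that the $y_i$ take at least three values. Then there is a nonzero $f$, constant on the level sets of $y$, with $\sum_if_i=\sum_if_iy_i=0$. It is not constant, and it satisfies $\sum_{i,j}B_{ij}f_if_j=0$. Also $\sum_jB_{ij}=d_0+\gamma y_i\ge d_i$. Pairs with $y_i=y_j$ contribute nothing to the left side of Eq.~\eqref{stable}. Hence
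\[
\frac12\sum_{i,j}c_{ij}(f_i-f_j)^2>\frac12\sum_{i,j}B_{ij}(f_i-f_j)^2=\sum_i(d_0+\gamma y_i)f_i^2\ge\sum_id_if_i^2,
\]
which contradicts Eq.~\eqref{stable}.

So the $y_i$ take exactly two values $y_+>0>y_-$, with multiplicities $n_+$ and $n_-$. Let $c$, $r$ and $z$ be the quantities of Step~2 for a pair with these two values. Put $d_\pm=d(y_\pm)$ and
\[
\rho=-y_+y_->0,\qquad\eta=y_++y_-,\qquad\delta=y_+-y_-,\qquad H=\sum_{i:\,y_i=y_+}X_i .
\]
Then $\delta^2=\eta^2+4\rho$, and $y_i^2=\eta y_i+\rho$ for every $i$.

\medskip\noindent\emph{Step 4: an upper bound on $r$.}
Apply Eq.~\eqref{stable} with $f_i=\pm1/(n_\pm d_\pm)$ on the two level sets. This gives $c\,(n_+d_++n_-d_-)\le d_+d_-$. We have $d_\pm=d_0-\omega\rho+(\gamma-\omega\eta)y_\pm$. Therefore $n_+d_++n_-d_-=n(d_0-\omega\rho)$, which is positive, and expanding the product gives
\[
d_+d_-=(d_0-\omega\rho)\Big(d_0+\gamma\eta-\omega\rho-\frac{\gamma^2\rho}{d_0}\Big)-\omega d_0\Big(\eta-\frac{\gamma\rho}{d_0}\Big)^2 .
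\]
Dropping the square yields $nc\le d_0+\gamma\eta-\omega\rho-\gamma^2\rho/d_0$. On the other hand, Eq.~\eqref{cov} says that $nc=d_0+\gamma\eta-n(1-\omega)\rho+nr$. Hence
\[
r\le\rho\Big(1-\frac{\gamma^2}{nd_0}-\frac{n+1}n\omega\Big).
\]
From $4v=1-(\frac{n-2}n)^2\gamma^2$ and $v/d_0=\frac{n-1}n$, we obtain
\[
1-\frac{\gamma^2}{nd_0}=\frac{1-\gamma^2}{4v},\qquad\frac{n+1}n\omega=\frac{ab}v\Big(1-\frac1{n^2}\Big).
\]
Moreover $\frac{1-\gamma^2}4-ab=\frac{1-\alpha^2}4=\epsilon(1-\epsilon)$. We conclude that
\begin{equation}\label{upper}
r\le\frac\rho v\Big(\epsilon(1-\epsilon)+\frac{ab}{n^2}\Big).
\end{equation}

\medskip\noindent\emph{Step 5: two values are impossible when $u\ge4$.}
Here $0<\epsilon\le\frac14$, so $\frac12\le\alpha<1$. The function $t\mapsto t\coth(tz)$ is convex. Its value at $1$ exceeds its value at $\frac12$ by $\frac12\tanh(z/2)$. Hence $\coth z-\alpha\coth(\alpha z)\ge(1-\alpha)\tanh(z/2)$, that is,
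\begin{equation}\label{rlow}
r\ge\epsilon\,\delta\tanh(z/2).
\end{equation}

We now bound $z$ from below. By Eq.~\eqref{gibbs} and Lemma~\ref{roots}, the generating polynomial of $H$ under $Q$ has only real zeros. Its degree is at most $m$, so $H$ is distributed as a sum of $m$ independent Bernoulli variables, some possibly constant. Thus $\Var\,H\le\E H\,(m-\E H)/m$. Since $\Var\,H=n_+n_-c$, $\E H=n_+(\beta+y_+)$ and $m-\E H=n_-(\beta+y_-)$, this reads
\[
c\le(\beta^2+\beta\eta-\rho)/m .
\]
Substituting in Eq.~\eqref{pair}, we get $\delta\coth z\le2d_*+\gamma_*\eta+2\omega_*\rho$, where
\[
d_*=\frac{u+1}u\,v,\qquad\gamma_*=\frac{u-m+2}n,\qquad\omega_*=\frac{m-1}m .
\]
These numbers satisfy $\gamma_*^2+4d_*\omega_*=1$. Using $\gamma_*\eta\le\frac{d_*\eta^2}{2\rho}+\frac{\gamma_*^2\rho}{2d_*}$ and $\delta^2=\eta^2+4\rho$, we obtain
\[
\coth z\le\frac12\Big(\frac{d_*\delta}\rho+\frac\rho{d_*\delta}\Big).
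\]
Now $\rho/\delta=(1/y_++1/|y_-|)^{-1}\le v<d_*$. Also, $\coth z=\frac12(t+1/t)$ for $t=\tanh(z/2)$, and $t+1/t$ decreases on $(0,1]$. It follows that $\tanh(z/2)\ge\rho/(d_*\delta)$. By Eq.~\eqref{rlow},
\[
r\ge\frac\rho v\cdot\frac{\epsilon u}{u+1}.
\]
Together with Eq.~\eqref{upper}, this forces
\[
\epsilon\Big(\epsilon-\frac1{u+1}\Big)\le\frac{ab}{n^2}.
\]
If $m=2$, then $\epsilon=1/u$ and $b=0$, so this is false. If $m\ge3$, the left side is $\frac5{16(u+1)^2}$, which exceeds $\frac1{4n^2}\ge\frac{ab}{n^2}$. In both cases we have a contradiction.

\medskip\noindent\emph{Step 6: the cases $(m,u)=(2,2)$, $(3,3)$ and $(2,3)$.}
In the first two cases $a=b=0$ and $\varphi(y)=y^2/(2d_0)$. Since $\Var_PH=n_+n_-d_0/n$, we have
\[
\sum_i\varphi(y_i)=\frac{(\E_QH-\E_PH)^2}{2\Var_PH}.
\]
By Lemma~\ref{dv}, it suffices to show that the standardization $\xi$ of $H$ is $1$-sub-Gaussian under $P$. The law of $H$ has weights proportional to $(1,1)$, $(1,4,1)$, $(1,3,1)$ or $(1,9,9,1)$ on consecutive integers. In each case $\xi$ is symmetric, $\E\xi^4\le3$ and $\xi^2\le5$. By induction $\E\xi^{2j}\le(2j-1)!!$ for all $j$. Hence $\E e^{\lambda\xi}\le e^{\lambda^2/2}$, and $F(Q)\ge0$.

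In the last case $a=\frac13$, $b=0$ and $d(q-\beta)=(1+2q)/6$. Let $q$ and $q'$ be the marginals on the smaller and the larger level set, and put $x=\frac{1+2q}{1+2q'}$. Then $x>0$ and $x\ne1$, and the corresponding weights $e^{\theta_i}$ in Eq.~\eqref{gibbs} have ratio $x^3$. If the smaller set has one element, then $q=\frac{2x^3}{3+2x^3}$ and $q'=\frac{2-q}4$. The definition of $x$ becomes
\[
x=\frac{1+2x^3}{2+x^3},\qquad\text{that is,}\qquad(x-1)^3(x+1)=0 .
\]
If it has two elements, then $q=\frac{3x^3+x^6}{3+6x^3+x^6}$ and $q'=\frac{2-2q}3$. We get
\[
x=\frac{3+12x^3+3x^6}{7+10x^3+x^6},\qquad\text{that is,}\qquad(x-1)^3(x^4-3x^2+2x+3)=0 .
\]
Since $x^4-3x^2+3>0$, neither equation has a positive solution other than $1$. This contradiction completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{main}}

\begin{proof}
Let $L$ be any measurable real function of $(W,J)$, and let $Y=\PP(T_J=1\mid L)-\beta$. By Bayes' rule, the splitting divergence between the two conditional laws of $L$ is $n\,\E\varphi(Y)$. The vector $T=(T_1,\dots,T_n)$ is a function of $Z$ and is uniform on $\Omega$. Applying Proposition~\ref{slice} to $P_{T|W}$, we obtain
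\begin{align*}
I(W;Z)\ge\E\,\KL(P_{T|W}\|P_T)&\ge\E\sum_i\varphi\big(\PP(T_i=1\mid W)-\beta\big)\\
&=n\,\E\,\varphi\big(\PP(T_J=1\mid W,J)-\beta\big)\ge n\,\E\varphi(Y).
\end{align*}
The last step is Jensen's inequality conditionally on $L$.
\end{proof}

\section{Proofs of Corollaries~\ref{subg} and~\ref{fast}}

\begin{proof}[Proof of Corollary~\ref{subg}]
We may assume $\sigma>0$. Put $\xi=\sqrt{\neff}\,\mathcal E/\sigma$. The assumption bounds the range of $\ell(w,s_1),\dots,\ell(w,s_n)$ in terms of $\sigma$ and $n$, so $\xi$ is bounded.

Fix $w$ and a law $Q$ of $T$ on $\Omega$. Apply Lemma~\ref{convert}(i) to $L=\ell(w,s_J)$ and $Y=y_J$, where $y_i=Q(T_i=1)-\beta$. Here $r_0-r_1=\E_Q\mathcal E(w,\cdot)$, so Proposition~\ref{slice} gives
\begin{equation}\label{transport}
\big(\E_Q\,\xi(w,\cdot)\big)^2\le2\KL(Q\|P).
\end{equation}
Taking $Q=P_{T|W=w}$, averaging over $w$ and using Jensen's inequality proves Eq.~\eqref{mean}.

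By Eq.~\eqref{transport} and Lemma~\ref{dv}, $\E_Pe^{\lambda\xi(w,\cdot)}\le e^{\lambda^2/2}$ for all $\lambda$. Average this over a centered Gaussian $\lambda$ of variance $\theta\in[0,1)$ to get
\begin{equation}\label{square}
\E_P\,e^{\theta\xi(w,\cdot)^2/2}\le(1-\theta)^{-1/2}.
\end{equation}
Let $x=\E\,\xi(W,Z)^2$. Lemma~\ref{dv} gives $\theta x\le2I(W;Z)-\log(1-\theta)$. If $x>1$, the choice $\theta=1-1/x$ yields $x-1-\log x\le2I(W;Z)$. Since $\Gamma\ge1$, Eq.~\eqref{second} follows in all cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{fast}]
For (i), take $L=\ell(W,s_J)$ and $Y=\PP(T_J=1\mid L)-\beta$. Then $r_1=\E R_\tr$ and $r_0=\E R_\te$, and Theorem~\ref{main} with Lemma~\ref{convert}(ii) gives the first claim. If $g=r_0-r_1>0$, then $v^*\le r_1+g$, so $g^2\le2(r_1+g)\iota_0$. Solving this quadratic inequality gives $g\le2\iota_0+\sqrt{2r_1\iota_0}$.

For (ii), take $L=\ell(W,s_J)-\frac1n\sum_i\ell(W,s_i)$ and define $Y$ from $L$ in the same way. Then $\Var L=V$ and $r_0-r_1=\E\,\mathcal E(W,Z)$. Apply Theorem~\ref{main} and Lemma~\ref{convert}(iii).
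\end{proof}

\section{Proof of Theorem~\ref{converse}}

\begin{proof}
The middle inequality is Theorem~\ref{main}. For the right one, take distinct data points, hypotheses $w\in\mathbb R_{\ge0}^n$ and the loss $\ell(w,s_i)=w_i$. Given $Z$, draw the coordinates of $W$ independently, from $\mu_\tr$ if $T_i=1$ and from $\mu_\te$ otherwise. This problem has the prescribed loss distributions, and
\[
I(W;Z)\le\E\,\KL(P_{W|Z}\|\mu^{\otimes n})=\JS .
\]

The left inequality is trivial for $2\le k\le4$, where its factor is negative. Let $k\ge5$ and $\tau=1-4/k$. The pointwise form of Eq.~\eqref{closed}, checked by differentiating twice, is
\[
(a+b)\varphi(y)=\frac\beta{\tau_1}\phi\Big(\frac{\tau_1y}\beta\Big)+\frac{1-\beta}{\tau_0}\phi\Big(-\frac{\tau_0y}{1-\beta}\Big).
\]
With $\tau_1=\tau_0=1$, the right side is $\kl(\beta+y\|\beta)$, the corresponding integrand of $\JS$. Since $\epsilon(n-1)<5/2$, we have $\tau_0,\tau_1\ge\tau$. Also $a+b\le1$, and $\phi(tx)/t$ is nondecreasing in $t\in(0,1]$ by convexity. It therefore suffices to prove that
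\begin{equation}\label{shrink}
\phi(\tau x)/\tau\ge(1-4\log k/k)\,\phi(x)\qquad(x\ge-1).
\end{equation}

Let $h(x)=\phi(\tau x)-\phi(-\tau)\phi(x)$. Then $h(-1)=h(0)=h'(0)=0$. The function
\[
(1+x)h''(x)=\tau^2\frac{1+x}{1+\tau x}-\phi(-\tau)
\]
is increasing. It is nonnegative at $0$, because $\phi(-\tau)=\sum_{j\ge2}\frac{\tau^j}{j(j-1)}\le\tau^2$. So there is $x_0\in[-1,0]$ such that $h$ is concave on $[-1,x_0]$ and convex on $[x_0,\infty)$. Convexity gives $h\ge0$ on $[x_0,\infty)$, and concavity then gives $h\ge0$ on $[-1,x_0]$. Finally,
\[
\frac{\phi(-\tau)}\tau=1-\frac{4\log(k/4)}{k-4}\ge1-\frac{4\log k}k,
\]
since $4\log k\le k\log4$ for $k\ge4$. This proves Eq.~\eqref{shrink}.
\end{proof}

\section{Proof of Proposition~\ref{optimal}}

\begin{proof}
Let $\mathcal W$ be the set of vectors in $\{-1,0,1\}^n$ with exactly $\lfloor n/2\rfloor$ entries of each sign, and let $\ell(w,s_i)=1+w_i$. The variable $w_J$ is symmetric, and all its positive even moments equal $\sigma^2:=2\lfloor n/2\rfloor/n\ge2/3$. Comparing moments shows that it is $\sigma$-sub-Gaussian. For even $n$, the loss lies in $[0,2]$ and $\sigma=1$.

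Let $\Pi$ be the product of the uniform laws of $W$ and $Z$. By the variance formula for sampling without replacement, $\xi=\sqrt{\neff}\,\mathcal E/\sigma$ has mean $0$ and variance $1$ under $\Pi$. Thus $\Pi$ gives equality in Eq.~\eqref{second}, with $I(W;Z)=0$.

By symmetry, $\xi$ is independent of $W$ under $\Pi$, and it is also independent of $Z$. Hence any law whose density with respect to $\Pi$ is a function of $\xi$ has uniform marginals. It defines a problem whose mutual information is its relative entropy from $\Pi$.

For the density proportional to $e^{\theta\xi}$, we get $\E\xi=\theta+O(\theta^2)$ and $I(W;Z)=\theta^2/2+O(\theta^3)$. So the ratio of the two sides of Eq.~\eqref{mean} tends to $1$ as $\theta\to0$.

For the last claim, use the density proportional to $e^{\theta\xi^2/2}$ with $\theta=1-1/\Gamma(\iota)$. As $k\to\infty$, the law of $\xi$ under $\Pi$ tends to the standard Gaussian by the finite-population central limit theorem \citep{Hajek}. Its Lindeberg condition holds because the population is bounded and its variance is at least $2/3$. Eq.~\eqref{square}, with a parameter in $(\theta,1)$, makes $e^{\theta\xi^2/2}$ and $\xi^2e^{\theta\xi^2/2}$ uniformly integrable. Under the tilted law, therefore,
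\[
\E\xi^2\to\frac1{1-\theta}=\Gamma(\iota),\qquad I(W;Z)\to\frac12\Big(\frac\theta{1-\theta}+\log(1-\theta)\Big)=\iota. \qedhere
\]
\end{proof}

\end{document}
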